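# On the Complexity of Optimal ℓ-Diversity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The requirement of *$\ell$-diversity* strengthens $k$-anonymity so that a released table hides each person's sensitive value as well as their identity. For fixed $k$, the number of entries that must be suppressed for $k$-anonymity can be approximated within $O(\log k)$ in polynomial time. We prove that the ratio for $\ell$-diversity is exponentially worse. Under the Parameterized Inapproximability Hypothesis, for every fixed $\ell$, no polynomial time algorithm has ratio below $(\ell-1)/80$. This holds even if all public attributes are binary and the sensitive attribute takes exactly $\ell$ values. On such tables a simple matching algorithm has ratio $\ell-1$, so the bound is tight up to the constant. The best lower bound previously published, to our knowledge, is logarithmic in $\ell$.

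## 1. INTRODUCTION

A hospital that publishes its records wants them to be both truthful and harmless. Suppression offers a compromise: some entries are replaced by stars, and the others are left as they are. The result is *$k$-anonymous* if the records fall into groups of at least $k$ that agree on all public attributes. Meyerson and Williams [14] showed that minimizing the number of stars is $NP$-hard, and gave an $O(k\log k)$-approximation. The ratio was later lowered to $O(k)$ [1], and to $O(\log k)$ in time $n^{O(k)}$ [7, 16].

Unfortunately, a $k$-anonymous table may reveal everything it was meant to hide. Consider the following relation, in which the diagnosis is sensitive.

| zip | age | job | diagnosis |
|---|---|---|---|
| 4101 | 30s | nurse | flu |
| 4101 | 30s | clerk | flu |
| 4102 | 50s | nurse | asthma |
| 4102 | 50s | clerk | asthma |

Its optimal 2-anonymization suppresses the job column, after which a patient's zip code still gives away the diagnosis. For this reason Machanavajjhala *et al.* [12] introduced $\ell$-diversity. In its usual form, no sensitive value may account for more than a $1/\ell$ fraction of any group. An optimal 2-diverse release of our relation is this one.

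| zip | age | job | diagnosis |
|---|---|---|---|
| * | * | nurse | flu |
| * | * | clerk | flu |
| * | * | nurse | asthma |
| * | * | clerk | asthma |

Does the logarithmic guarantee survive the stronger requirement? The algorithms of [7, 14, 16] cover the table by cheap groups and then repair the overlaps. This breaks down for $\ell$-diversity, where adding or removing one record can make a group illegal. Xiao, Yi and Tao [17] proved $NP$-hardness for $\ell\ge3$ and gave an $\ell m$-approximation, where $m$ is the number of public attributes. Dondi, Mauri and Zoppis [5] ruled out a ratio of $c\ln\ell$ for some $c>0$. These results leave room for an $O(\log\ell)$-approximation.

We will show that the ratio must be *linear* in $\ell$, even if the exponent of the running time may depend on $\ell$ arbitrarily. Our hard tables have exactly $\ell$ sensitive values. There the hub heuristic of Bandelt, Crama and Spieksma [3] has ratio $\ell-1$, so it is optimal up to a constant. On these tables $\ell$-diversity coincides with entropy $\ell$-diversity [12] and with $0$-closeness [10], so the result covers those models too.

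The lower bound is conditional. It assumes the Parameterized Inapproximability Hypothesis (PIH) [11], the parameterized counterpart of the PCP theorem, and we do not know how to obtain it from $P\ne NP$ alone. PIH follows by color coding from the lower bound for Densest $k$-Subgraph that is proved in [13] under a planted clique hypothesis. It was also derived from the Exponential Time Hypothesis [8]. The latter has recently been reported false (see [18]), and we make no use of it.

## 2. NOTATION

A table $V$ is a set of $n$ rows. Each row has a public vector in $\Sigma^m$ and a sensitive value, which we call its *color*. For $S\subseteq V$, let $\delta(S)$ be the number of columns that are not constant on $S$. Making the public vectors of $S$ identical takes $|S|\,\delta(S)$ stars. Logarithms are binary, and $[a]=\{1,\dots,a\}$.

**DEFINITION 2.1.** *A set $S$ of rows is $\ell$-diverse if no color occurs on more than $|S|/\ell$ of them. $OPT(V)$ is the minimum of $\sum_{S\in\Pi}|S|\,\delta(S)$ over all partitions $\Pi$ of $V$ into $\ell$-diverse groups.*

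**DEFINITION 2.2.** *A table is balanced if its colors are $1,\dots,\ell$ and they occur equally often. A group is rainbow if it has exactly one row of each color.*

In a balanced table, every $\ell$-diverse group splits into rainbow groups, and splitting adds no stars. So we need only consider *rainbow partitions*, in which all groups are rainbow.

An instance $\Phi$ of 2-CSP has $\kappa$ variables over an alphabet $A$, and a set $E$ of $\mu$ constraints, at most one for each pair of variables. We use the following form of the hypothesis.

**PIH:** *There is an $\varepsilon>0$ such that, for every computable $F$, no algorithm with running time $F(\kappa)|A|^{O(1)}$ distinguishes satisfiable instances from those in which every assignment violates at least $\varepsilon\mu$ constraints.*

By repeating some constraints and halving $\varepsilon$, we may assume that $\mu\geq 2$ is a power of two and that $\varepsilon\le1/2$. We then identify $E$ with a vector space over $\mathbb F_2$.

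A graph $H$ *covers* a graph $B$ if there is a homomorphism $H\to B$ that is bijective on the edges at each vertex. If $B$ is connected, all its vertices have equally many preimages.

## 3. HARDNESS OF ℓ-DIVERSITY

The problem we study is the following.

**$\ell$-DIVERSITY:** *Given an $\ell$-diverse table $V$, partition it into $\ell$-diverse groups using as few stars as possible.*

**THEOREM 3.1.** *Assume PIH, and fix $\ell$. No polynomial time algorithm approximates $\ell$-DIVERSITY within a ratio less than $(\ell-1)/80$, even on balanced tables with $\Sigma=\{0,1\}$.*

Our table will be laid out on a network of points and lines. Each point holds some *terminal* rows, which have the right colors to be grouped along the lines but are too dissimilar for this to be cheap. Each point also holds many *stations*, which are rainbow groups that cost nothing if left alone. At constant cost, a point can trade its terminal rows for the rows of one station. If $\Phi$ is satisfiable, stations can be chosen so that every line is cheap. Conversely, we show that any cheap partition contains a set of stations that share many values, and we decode an assignment from those values.

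We may assume $\ell\geq 3$. Fix the constants
$$R=\ell^2,\qquad j=50\ell^3,\qquad t=2j\ell,\qquad r=\lceil t/\varepsilon\rceil .$$

### 3.1 From constraints to a graph

Let $\mathcal N$ be a finite set of *names*, where each name $\nu$ has a *type* $\tau(\nu)\in E^r$. For an integer $N\ge2$, put
$$q=10\mu^2\lceil\log N\rceil,\qquad D=\lceil 2q\kappa\ln(20qN)\rceil .$$

**DEFINITION 3.1.** *Let $G$ be a graph whose vertices carry names, and let $W$ be a set of its vertices. A vertex $w\in W$ is rich for $e\in E$ if its neighbors in $W$ carry at least $D$ distinct names whose types contain $e$.*

Our graph consists of partial assignments on random subsets, as in the work of Dinur and Manurangsi [4]. The analysis is a form of the sprinkling argument from percolation.

**LEMMA 3.1.** *For a computable $F$, one can build in time $F(\kappa,|\mathcal N|,N)\,|A|^{O(r)}$ a graph $G$ with named vertices such that:*

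1. *If $\Phi$ is satisfiable, then $G$ has a clique with one vertex of each name.*
2. *Suppose there is a nonempty set $W$ of at most $N$ vertices, each rich for more than $(1-\varepsilon)\mu$ constraints. Then some assignment violates fewer than $\varepsilon\mu$ constraints.*

**PROOF.** A *seed* is a function $s:[2q]\times\mathcal N\to[2q\kappa]$. It defines the sets $J_h=\{\nu:s(h,\nu)=1\}$, and we call the names in their union *active*. Each name is active for at most a $1/\kappa$ fraction of the seeds.

Let $b$ be the least positive multiple of the number of seeds with $b\ge6\log|A|$. Assign seeds to the coordinates in $[b]$, using each seed equally often. The greedy algorithm finds a code $A\to\{0,1\}^b$ of distance at least $b/4$. An assignment to $\Phi$ is thus written as a $\kappa\times b$ binary matrix, with one codeword per row.

A vertex of $G$ with name $\nu$ is a *partial* $\kappa\times b$ binary matrix that specifies exactly the following entries:

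- The rows of the variables occurring in $\tau(\nu)$. These must be codewords that satisfy the constraints in $\tau(\nu)$.
- The columns whose seed makes $\nu$ active. Their remaining entries are arbitrary.

There are at most $b/\kappa$ such columns, so each name has at most $|A|^{2r}2^b$ vertices. Two vertices are adjacent if they agree on every entry that both specify. This gives the time bound. Restricting the matrix of a satisfying assignment gives (1).

For (2), let $w\in W$. If $w$ is rich for $e$, fix a set $Y(w,e)\subseteq W$ of $D$ neighbors with distinct names whose types contain $e$. For every other $e$, let $Y(w,e)$ be any one of these sets. Consider the Markov chain that moves from $w$ by choosing a uniform $e\in E$ and then a uniform member of $Y(w,e)$. Let $\pi$ be a stationary distribution.

Choose a uniform column $p\in[b]$. Its seed is uniform, so $J_1,\dots,J_{2q}$ are independent. Define random maps $\phi_h:W\to W$ as follows. For each $h$ and $w$, choose a fresh uniform $e$, and let $\phi_h(w)$ be uniform among the members of $Y(w,e)$ with names in $J_h$. If there are none, declare *failure* and choose uniformly from all of $Y(w,e)$.

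The maps are independent of one another. By symmetry among the $D$ names, $\phi_h(w)$ is distributed as one step of the chain from $w$. The probability of any failure is at most $2qN(1-\frac1{2q\kappa})^D\le 1/10$.

Set $C_0(w)=\{w\}$, and for $h\in[q]$ set
$$C_h(w)=C_{h-1}(\phi_{2h-1}(w))\ \cup\ C_{h-1}(\phi_{2h}(w)).$$
Let $d_h(v,v')$ be the probability that $C_h(v)$ and $C_h(v')$ are disjoint.

In the absence of failure, each vertex of $C_h(v)$ is reached from $v$ by a walk whose later vertices all specify the whole of column $p$. If in addition $C_h(v)$ meets $C_h(v')$, then $v$ and $v'$ cannot conflict in column $p$. Hence
$$v\text{ and }v'\text{ conflict in at most a } d_h(v,v')+\tfrac1{10}\text{ fraction of the columns.}\tag{1}$$

For nonempty sets $X,X'$, we have $\log|X\cup X'|\ge\frac12(\log|X|+\log|X'|)$. If they are disjoint, the AM–GM inequality lets us add 1 to the right side. Draw $w$ from $\pi$, and put $v=\phi_{2h+1}(w)$ and $v'=\phi_{2h+2}(w)$. Both have law $\pi$, and the pair is independent of the map $C_h$. So
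$$\mathbb E\log|C_{h+1}(w)|\ \ge\ \mathbb E\log|C_h(w)|+\mathbb E\,d_h(v,v').$$
The left side never exceeds $\log N$. Thus there are $h<q$ and $w\in W$ such that two independent steps $v,v'$ from $w$ satisfy $\mathbb E\,d_h(v,v')\le(\log N)/q\le 1/(10\mu^2)$.

Now choose $v_e\in Y(w,e)$ uniformly and independently for all $e\in E$. The expectation of $\sum_{e\ne e'}d_h(v_e,v_{e'})$ is at most $1/10$, so for some choice every term is at most $1/10$. By (1), any two of the $v_e$ then conflict in fewer than $b/4$ columns. If both specify a codeword for the same variable, it is therefore the same codeword. Together these codewords satisfy every constraint for which $w$ is rich. $\square$

### 3.2 A network of points and lines

Let $\gamma$ be the maximum of $\kappa$, $\mu$, and a sufficiently large constant depending on $\ell$ and $\varepsilon$. Put $g=10tR\gamma$. We build three bipartite graphs, each covering the one before. Their two sides are called *points* and *lines*, and their edges are properly colored by $[\ell]$.

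**The graph $B$.** The points are the vectors $x\in\mathbb Z_{\ge0}^\ell$ with sum $\ell$. The lines are the vectors $y\in\mathbb Z_{\ge0}^\ell$ with sum $\ell-1$. An edge of color $c$ joins $y$ to $y+\mathbf 1_c$. (This is the simplex-lattice hypergraph studied in [15].) The graph is connected, and each line has one edge of every color. The ratio of points to lines is $(2\ell-1)/\ell<2$.

**The graph $H_0$.** Erdős and Sachs [6] proved that there is an $\ell$-regular graph with girth at least $g$ and at most $4\ell^g$ vertices. Let $K$ be its bipartite double cover, properly edge-colored with $\ell$ colors [9]. On pairs of a vertex of $B$ and a vertex of $K$, join $(u,a)$ to $(u',a')$ in color $c$ whenever $uu'$ and $aa'$ both have color $c$. Let $H_0$ be a connected component of this graph.

Then $H_0$ covers $B$. Its non-backtracking walks project to non-backtracking walks of $K$, so its girth is at least $g$. It has at most $\ell^{2g}$ vertices and at most $\ell^{2g}$ edges.

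**The graph $H$.** Fix a vertex of $H_0$. A walk from that vertex determines a vector $z$ over $\mathbb F_2$, indexed by the edges of $H_0$, that records which edges it uses an odd number of times. These vectors are the vertices of $H$. The vector $z$ determines the endpoint $u$ of the walk, and we say that $z$ lies over $u$. For each edge $f$ at $u$, join $z$ to $z+\mathbf 1_f$.

This is the $\mathbb F_2$-homology cover of $H_0$. Its use for placing tree-like graphs in Hamming space comes from Arzhantseva, Guentner and Špakula [2]. Let $L$ be the number of lines of $H$. Then $H$ has fewer than $2L$ points, and $\log L\le\ell^{2g}$.

For a line $\lambda$ of $H_0$, let $z_\lambda\in\mathbb F_2^\ell$ be the restriction of $z$ to the edges at $\lambda$. We call each $i\in[t]$ a *slot*. For each slot $i$ and line $\lambda$, we will choose $\omega_{i,\lambda}\in\mathbb F_2^\ell$ and $\theta_{i,\lambda}\in E^r$. A name is a pair $(i,\eta)$, where $\eta$ is a binary vector indexed by the lines of $H_0$. Its type, and the name of a point $z$ in slot $i$, are
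$$\tau(i,\eta)=\sum_\lambda\eta_\lambda\,\theta_{i,\lambda},\qquad \nu_i(z)=\big(i,\ (\langle\omega_{i,\lambda},z_\lambda\rangle)_\lambda\big).$$
Passing through a line over $\lambda$ can change only bit $\lambda$ of $\nu_i$. If it does, we say that the passage *flips* slot $i$.

A *stride* is a non-backtracking walk from a point to a point through between $t$ and $tR$ lines. A type *avoids* $Z\subseteq E$ if none of its entries is in $Z$.

**LEMMA 3.2.** *The vectors $\omega_{i,\lambda}$ and $\theta_{i,\lambda}$ can be chosen so that the following holds. Take any walk of $\gamma$ strides in $H$ that projects to a path in $H_0$, and let $z_0,\dots,z_\gamma$ be the endpoints of its strides.*

1. *For every $Z\subseteq E$ with $|Z|\ge\varepsilon\mu$, there is an $s\in[\gamma]$ such that $\tau(\nu_i(z_s))$ avoids $Z$ for fewer than $j$ slots $i$.*
2. *Fewer than $j$ slots are never flipped along the walk.*

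**PROOF.** The increment $\Delta_{i,s}=\tau(\nu_i(z_s))+\tau(\nu_i(z_0))$ depends only on the projected path. We prove that, for every $Z$ as above and all offsets $o_1,\dots,o_t\in E^r$, there is an $s$ such that fewer than $j$ of the types $o_i+\Delta_{i,s}$ avoid $Z$. Taking $o_i=\tau(\nu_i(z_0))$ gives (1). Taking $o_i=0$ and $Z=E\setminus\{0\}$ gives (2).

Choose all the vectors uniformly and independently, and fix the path, its strides, $Z$, and the offsets. The lines of the path are distinct, so each flips each slot independently with probability $1/2$. If a stride flips slot $i$ at all, it adds a fresh uniform vector to the type.

So, given the earlier strides, $o_i+\Delta_{i,s}$ avoids $Z$ with probability at most $2^{-t}+(1-\varepsilon)^r\le2^{1-t}$, independently over $i$. The claim therefore fails with probability at most
$$\big(2^t\,2^{(1-t)j}\big)^\gamma\le2^{-tj\gamma/2}=2^{-25\ell tR\gamma}.$$

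There are at most $\ell^{20tR\gamma}$ starting vertices in $H_0$, and at most $\ell^{3tR}$ choices for each stride. There are at most $2^\mu\mu^{rt}\le4^\gamma$ choices of $Z$ and the offsets. This makes at most $\ell^{24tR\gamma}$ cases, and a union bound finishes the proof. $\square$

### 3.3 The table

Fix names and types as in Lemma 3.2, and let $G$ be the graph of Lemma 3.1 for $N=t\ell L$. For later use, note that
$$\mu D=2^{O(\gamma)},\tag{2}$$
where the constant depends only on $\ell$.

The rows of $V$ are arranged in *sites*. Each point $z$ of $H$ has the following sites, whose rows are said to have *position* $z$.

- One **terminal**, with a row of color $c$ for each color $c$ on an edge at $z$. Its *value* in every slot is a symbol used by no other site.
- One **station** for each clique $(v_1,\dots,v_t)$ of $G$ in which $v_i$ has name $\nu_i(z)$. It has one row of each color, and its value in slot $i$ is $v_i$.

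The terminal rows correspond to the edges of $H$, so $V$ is balanced.

Let $U$ be the least power of two that is at least the number of sites. A function on the sites can be written in binary columns in two ways.

- Its *parity block* identifies the function's values with distinct vectors in $\mathbb F_2^{\log U}$, and has one column for each linear functional.
- Its *indicator block* has one column for each value.

If the function is constant on a set of rows, so are both blocks. Otherwise the parity block has between $U/2$ and $U$ nonconstant columns, and the indicator block has one for each value that occurs.

The public columns of $V$ are:

- $t$ copies of the parity block of $z_\lambda$, for each line $\lambda$ of $H_0$;
- $t$ copies of the parity block of the site's identity;
- $U$ copies of the indicator block of the value in slot $i$, for each $i$.

For a rainbow group $S$, define $\operatorname{cost}(S)=\delta(S)/(tU)$. The group needs $\ell tU\operatorname{cost}(S)$ stars, so we may work with costs from now on.

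Let $\Lambda(S)$ be the set of lines $\lambda$ for which $z_\lambda$ is not constant on $S$. Call $S$ *mixed* if it meets more than one site, and let $\operatorname{mix}(S)\in\{0,1\}$ indicate this. Let $\operatorname{val}(S)$ be the average over slots of the number of distinct values in $S$, where a constant slot counts as zero. Then
$$\tfrac12|\Lambda(S)|+\tfrac12\operatorname{mix}(S)+\operatorname{val}(S)\ \le\ \operatorname{cost}(S)\ \le\ |\Lambda(S)|+\operatorname{mix}(S)+\operatorname{val}(S).\tag{3}$$

**LEMMA 3.3.** *If $\Phi$ is satisfiable, then $V$ has a rainbow partition of cost at most $10L$.*

**PROOF.** The clique of Lemma 3.1 selects one station at each point. Every other station forms a group of cost zero.

At each point, complete the terminal to a rainbow group with rows of the selected station. By (3) this costs at most 3. The station is left with one row for each edge at the point.

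Now give each line of $H$ the $\ell$ remaining rows that correspond to its edges. If the line lies over $\lambda$, their positions differ only in $z_\lambda$. They have at most two names in each slot, and hence at most two values. So this group costs at most 4. The total is at most $3\cdot2L+4L$. $\square$

### 3.4 Cheap partitions yield assignments

Fix a rainbow partition $\Pi$ of total cost $Q<(\ell-1)L/8$. We will find a set $W$ as required by Lemma 3.1.

#### 3.4.1 Finding useful rows

Let $S\in\Pi$ have $|\Lambda(S)|<R$. Since $g>2R$, the edges of $H_0$ at the lines in $\Lambda(S)$ form a forest. Choose one position $z^*$ of $S$ as a root.

For any position $z$ of $S$, the vector $z+z^*$ is a set of edges in this forest. Its vertices of odd degree are the two vertices under $z$ and $z^*$, or there are none if these coincide. So it is exactly the forest path between those vertices. The union of these paths lifts to a rooted tree $T(S)$ in $H$. This tree contains every position of $S$ and has at most $|\Lambda(S)|$ lines.

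Call a row of $S$ *useful* if its position is a non-root leaf of $T(S)$, and the tree edge at that leaf has the row's color. Groups with $|\Lambda(S)|\ge R$ have no useful rows. Useful rows occur only in mixed groups, and those in one group have distinct positions.

**LEMMA 3.4.** *There are at least $(\ell-1)L-\sum_{S\in\Pi}|\Lambda(S)|$ useful rows.*

**PROOF.** If a row has color $c$ and its position lies over the point $x$ of $B$, let its *height* be $x_c$. Let the *gain* of a rainbow group be its total height minus $\ell$. The total gain is the same for all rainbow partitions. A station has gain 0, and the terminal rows corresponding to the edges of one line have gain $\ell-1$. So the total gain of $\Pi$ is $(\ell-1)L$.

It suffices to show that the gain of $S$ is at most $|\Lambda(S)|$ plus its number of useful rows. Every gain is less than $R$, so assume $|\Lambda(S)|<R$.

The coordinates of the point of $B$ under the root sum to $\ell$. Hence the gain is the sum, over colors $c$, of the change in $x_c$ along the tree path from the root to the row of color $c$. On that path, $x_c$ increases only at an edge of color $c$ leading from a line to a point, and then by 1. Each tree edge thus contributes at most once.

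At most $|\Lambda(S)|$ contributing edges enter points that are not leaves, since each such point has a line as a child. An edge entering a leaf contributes only if the row of its color sits at that leaf. That row is useful. $\square$

#### 3.4.2 Pruning

Create a *token* $(\rho,i)$ for each useful row $\rho$ and each slot $i$. Apply the following rules until none deletes anything.

**Prune:**

1. Delete $(\rho,i)$ if there is no other token $(\rho',i)$ such that $\rho'$ is in the same group as $\rho$ and has the same value in slot $i$.
2. If a station has only one or two tokens in slot $i$, delete them.
3. If a station has tokens in fewer than $2j$ slots, delete all its tokens.

Call a slot *live* at a station if the station still has a token in it. Let $W$ be the set of vertices of $G$ that occur as values in live slots.

**LEMMA 3.5.** *Every surviving token belongs to a station, and $1\le|W|\le N$.*

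**PROOF.** Rule 1 deletes all tokens of terminals, because their values are private and the useful rows of a group have distinct positions.

Let $M$ be the number of mixed groups. If one row of a station is in a mixed group, then all $\ell$ of its rows are. So at most $M$ stations ever have tokens. By (3), $|W|\le tM\le2tQ\le N$.

Rule 1 applies at most once for each mixed group, slot and value. It therefore deletes at most $tM+t\sum_S\operatorname{val}(S)$ tokens. Rule 2 deletes at most $2tM$ tokens, and Rule 3 at most $2j\ell M=tM$. By Lemma 3.4 and (3), the number of survivors is at least
$$t\Big((\ell-1)L-\sum_S|\Lambda(S)|-4M-\sum_S\operatorname{val}(S)\Big)\ \ge\ t\big((\ell-1)L-8Q\big)\ >\ 0.\qquad\square$$

#### 3.4.3 Walking among the survivors

**LEMMA 3.6.** *Every $w\in W$ is rich for more than $(1-\varepsilon)\mu$ constraints.*

**PROOF.** Start at a station, with position $z_0$, where $w$ is the value of a live slot $i$. We define a random walk in $H$ that hops between such stations.

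By Rule 2, the current station has at least three rows with tokens in slot $i$. Fix two of them, other than the row by which we arrived, and toss a coin to select one, $\rho$. By Rule 1, the group $S$ of $\rho$ contains another row $\rho'$ with a token and with value $w$ in slot $i$. Fix such a row, and follow $T(S)$ from the position of $\rho$ to the position of $\rho'$. We have now arrived at the station of $\rho'$, by the row $\rho'$.

A hop passes through between 1 and $R$ lines. Its first edge has the color of $\rho$, and its last edge has the color of $\rho'$. So the walk never backtracks, and the two outcomes of a toss leave by different edges. Group the hops into strides of $t$ hops each. Run the walk for $X=2\gamma^2+\gamma$ strides, and let $z_s$ be the endpoint of stride $s$.

We first show that, for every vertex $u$ of $H_0$ and all $s'>s+\gamma$,
$$\Pr[\text{stride }s'\text{ passes over }u\mid\text{the first }s\text{ strides}]\le2^{-\gamma}.\tag{4}$$
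Condition further on the first $s'-\gamma-1$ strides. The possible continuations by $\gamma+1$ strides project to non-backtracking walks in $H_0$ of length at most $2tR(\gamma+1)<g/2$. Once two of these separate, they never meet again. So all continuations whose last stride visits $u$ have the same tosses in their first $\gamma$ strides. This proves (4).

By the girth bound, any $\gamma+1$ consecutive strides project to a path. A stride has at most $2tR+1$ vertices. So by (4), the whole walk fails to project to a path with probability at most
$$X^2(2tR+1)2^{-\gamma}.\tag{5}$$

Let $Z$ be the set of constraints for which $w$ is not rich, and suppose $|Z|\ge\varepsilon\mu$. Let $P$ be the set of names that occur on neighbors of $w$ in $W$ and whose types meet $Z$. Then $|P|<\mu D$.

Apply Lemma 3.2(1) to the last $\gamma$ strides. It gives an $s>2\gamma^2$ such that at most $j-1$ slots of $z_s$ have types avoiding $Z$. By Rule 3, the station reached at $z_s$ has at least $2j$ live slots. The values in its live slots other than $i$ are neighbors of $w$ in $W$. Hence, *for every outcome of the tosses*, some $z_s$ with $s>2\gamma^2$ has $j$ names in $P$. We will show that this event has probability less than 1.

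Fix $s>2\gamma^2$, and fix $j$ names from $P$ in distinct slots. Let $\Gamma$ be the set of lines of $H_0$ at which at least one of these names differs from the name of $z_0$ in the same slot. This set does not depend on the tosses.

Suppose that the walk projects to a path and that $z_s$ has these $j$ names. No line of $H_0$ is passed twice, so $\Gamma$ consists exactly of the lines in the first $s$ strides that flip one of the $j$ slots. In particular $|\Gamma|\le tRX$. Divide the first $2\gamma^2$ strides into $\gamma$ blocks of $2\gamma$. By Lemma 3.2(2), the second half of every block passes over $\Gamma$.

By (4), each block does so with probability at most $\gamma|\Gamma|2^{-\gamma}$, given the earlier blocks. Now sum over $s$ and the choices of names, and add (5). We obtain
$$1\ \le\ X^2(2tR+1)2^{-\gamma}+\gamma\,(\mu D)^j\big(\gamma\,tRX\,2^{-\gamma}\big)^{\gamma}.$$
By (2), the factor $(\mu D)^j$ is $2^{O(\gamma)}$, while the last factor is $2^{-\Omega(\gamma^2)}$. For large $\gamma$ the right side is less than 1, a contradiction. $\square$

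#### 3.4.4 Summary

**PROOF OF THEOREM 3.1.** The network, the names and the types have size bounded by a computable function of $\kappa$, so they can be found by exhaustive search. Since $r$ and $t$ are constants, the table $V$ can be built deterministically in time $F(\kappa)|A|^{O(1)}$.

If $\Phi$ is satisfiable, the optimal cost is at most $10L$ by Lemma 3.3. Suppose instead that every assignment violates at least $\varepsilon\mu$ constraints. Then Lemmas 3.5, 3.6 and 3.1 show that every rainbow partition costs at least $(\ell-1)L/8$. A polynomial time algorithm with ratio below $(\ell-1)/80$ would distinguish the two cases, contradicting PIH. $\square$

## 4. APPROXIMATING ℓ-DIVERSITY

We now check that Theorem 3.1 has the right order for balanced tables. The algorithm is the single-hub heuristic of [3], and its analysis is standard. For $\ell=2$ it is the exact algorithm noted in [17].

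**Hub($V$):**

1. For $c=2,\dots,\ell$, find a minimum weight perfect matching between the rows of color 1 and the rows of color $c$. The weights are Hamming distances.
2. Group each row of color 1 with its $\ell-1$ partners.

An optimal rainbow partition $\Pi^*$ also matches color 1 to color $c$, with weight at most $\sum_{S\in\Pi^*}\delta(S)=OPT(V)/\ell$. So the matchings in Step 1 have total weight at most $(\ell-1)OPT(V)/\ell$.

If a column is not constant on an output group, then the row of color 1 differs there from one of its partners. The number of stars is therefore at most $\ell$ times the total weight. Together with Theorem 3.1, this gives the following.

**THEOREM 4.1.** *On balanced tables, $\ell$-DIVERSITY has an $(\ell-1)$-approximation that runs in time $O(mn^2+n^3)$. Under PIH, the best ratio achievable on these tables in polynomial time, for fixed $\ell$, is $\Theta(\ell)$.*

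## 5. CONCLUSIONS

Anonymity and diversity have the same objective function, and both reduce to finding groups of bounded size. Yet enumerating the possible groups brings the ratio for $k$-anonymity down to $O(\log k)$, whereas under PIH no polynomial amount of work brings the ratio for $\ell$-diversity below $\Omega(\ell)$.

Several questions remain. Can the lower bound be based on $P\ne NP$? Our network is exponentially larger than the number of constraints, so this would need a different construction. Is there an $O(\ell)$-approximation for all tables, with any number of sensitive values? Finally, our tables leave no slack in the color frequencies. It would be useful to know whether a logarithmic ratio returns when the output need only be $0.99\ell$-diverse.

## 6. REFERENCES

[1] G. Aggarwal, T. Feder, K. Kenthapadi, R. Motwani, R. Panigrahy, D. Thomas, and A. Zhu. Approximation algorithms for $k$-anonymity. *Journal of Privacy Technology*, 2005.

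[2] G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis* 22, 2012.

[3] H.-J. Bandelt, Y. Crama, and F. C. R. Spieksma. Approximation algorithms for multi-dimensional assignment problems with decomposable costs. *Discrete Applied Mathematics* 49, 1994.

[4] I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. In *Proc. of ITCS*, 2018. arXiv:1805.03867.

[5] R. Dondi, G. Mauri, and I. Zoppis. The $l$-diversity problem: tractability and approximability. *Theoretical Computer Science* 511, 2013.

[6] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, Math.-Natur. Reihe* 12, 1963.

[7] A. Gionis and T. Tassa. $k$-anonymization with minimal loss of information. *IEEE Transactions on Knowledge and Data Engineering* 21, 2009.

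[8] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Parameterized inapproximability hypothesis under exponential time hypothesis. In *Proc. of STOC*, 2024.

[9] D. Kőnig. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Mathematische Annalen* 77, 1916.

[10] N. Li, T. Li, and S. Venkatasubramanian. $t$-closeness: privacy beyond $k$-anonymity and $\ell$-diversity. In *Proc. of ICDE*, 2007.

[11] D. Lokshtanov, M. S. Ramanujan, S. Saurabh, and M. Zehavi. Parameterized complexity and approximability of directed odd cycle transversal. In *Proc. of SODA*, 2020.

[12] A. Machanavajjhala, J. Gehrke, D. Kifer, and M. Venkitasubramaniam. $\ell$-diversity: privacy beyond $k$-anonymity. In *Proc. of ICDE*, 2006.

[13] P. Manurangsi, A. Rubinstein, and T. Schramm. The strongish planted clique hypothesis and its consequences. In *Proc. of ITCS*, 2021. arXiv:2011.05555.

[14] A. Meyerson and R. Williams. On the complexity of optimal $k$-anonymity. In *Proc. of PODS*, 2004.

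[15] M. Mirzakhani and J. Vondrák. Sperner's colorings, hypergraph labeling problems and fair division. In *Proc. of SODA*, 2015.

[16] H. Park and K. Shim. Approximate algorithms for $k$-anonymity. In *Proc. of SIGMOD*, 2007.

[17] X. Xiao, K. Yi, and Y. Tao. The hardness and approximation algorithms for $l$-diversity. In *Proc. of EDBT*, 2010. arXiv:0912.5426.

[18] A note on total FPT-inapproximability of $k$-Clique from the $k$-Clique hypothesis. arXiv:2612.26260, 2026.
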